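# Learning All Fenchel-Young Losses at Once: Approximation Schemes, Margins, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every generalized entropy generates a Fenchel-Young loss, and the right entropy is rarely known in advance. This paper asks whether one probability forecaster can compete with the best model for all of these losses simultaneously. With $d$ classes and accuracy $\epsilon$, the published guarantees that cover these losses need about $\epsilon^{-d}$ examples. We give a polynomial-time approximation scheme. After $(d/\epsilon)^{O(1/\sqrt\eta)}$ examples, its average loss is at most $1+\eta$ times that of the best bounded linear model, plus $\epsilon$, for every symmetric entropy. We prove a matching lower bound, jointly in $d$, $\eta$ and $\epsilon$, and show that no polynomial bound exists if $\eta=0$ or if symmetry is dropped. Finally, for separable entropies, a reduction to losses with a separation margin removes the factor $1+\eta$ and gives a nearly parametric rate.

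## 1 Introduction

Training a classifier starts with the choice of a loss. Blondel, Martins and Niculae (2019) turned this into the choice of a generalized entropy. Each symmetric, strictly concave function on the probability simplex generates a convex Fenchel-Young (F-Y) loss, together with a map from scores to probabilities. The Shannon entropy gives softmax, the Gini index gives sparsemax, and the shape of the entropy near the vertices decides whether the loss has a separation margin.

The construction does not say which entropy to use. Its authors tune the parameter of the Tsallis family on held-out data, which explores one curve in an infinite-dimensional set. One could hope to avoid the choice altogether, by learning a single forecaster whose predictions are near-optimal for **every** entropy. This goal is known as omniprediction (Gopalan et al., 2022). With two classes, it costs little more than minimizing one loss (Okoroafor et al., 2025). With $d\ge4$ classes, the best published bounds are of order $\epsilon^{-(d-1)}$, and this order is necessary for general Lipschitz losses (Rivkin et al., 2026).

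This paper shows that, for the entropies of Blondel et al., an arbitrarily small relative error makes the problem **polynomial in both $d$ and $1/\epsilon$**. Our contributions, summarized in Table 1, are as follows.

- We give a forecaster that is within a factor $1+\eta$ of the best model for all symmetric entropies at once, on arbitrary data. For each fixed $\eta$, its running time and sample size are polynomial (§3).
- We prove that its sample size is optimal up to a constant in the exponent, jointly in all three parameters. We also prove that both the relative error and the symmetry assumption are necessary (§4).
- We show that, on bounded scores, every separable entropy can be replaced by one with a separation margin. This gives a deterministic algorithm that learns the entropy and needs no relative error. Its dependence on the number of classes is $\log\log d$, which is optimal (§5).

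**Table 1: The cost of not knowing the entropy.** The last column counts the examples needed when the scores are given. The exponent $\Lambda$ is defined in (4).

| Entropies | Factor | Number of examples |
|---|---|---|
| Symmetric | $1+\eta$ | $e^{\Theta(\Lambda)}\le(d/\epsilon)^{O(1/\sqrt\eta)}$ |
| Symmetric | $1$ | at least $\exp(d^{1/4}/C)$ for $\epsilon=d^{-1/2}$ |
| Not necessarily symmetric | $1+10^{-6}$ | at least $\exp(d/C)$ for $\epsilon=10^{-6}$ |
| Uniformly separable | $1$ | between $\epsilon^{-2}\log\log d/C$ and $C\epsilon^{-2}\log(\epsilon^{-1}\log d)$ |

**Notation.** We write $\triangle^d$ for the probability simplex, with $d\ge2$, and $e_1,\dots,e_d$ for its vertices. A vector is *sorted* if its coordinates are non-increasing. The letter $P$ denotes a permutation matrix, $\|\cdot\|$ is the Euclidean norm, and $C$ is a positive absolute constant that may change between occurrences.

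## 2 Competitive forecasters

An entropy is a continuous function $H\colon\triangle^d\to\mathbb R$. We use the three assumptions of Blondel et al. (2019).

- **A.1.** $H$ vanishes at the vertices.
- **A.2.** $H$ is strictly concave.
- **A.3.** $H(Pp)=H(p)$ for all $P$ and $p$.

Let $\mathcal H_{\rm all}$ be the class defined by A.1–A.2, and $\mathcal H_{\rm sym}$ the class defined by A.1–A.3. The subclass $\mathcal H_{\rm sep}\subset\mathcal H_{\rm sym}$ consists of the uniformly separable entropies $H(p)=\sum_ih(p_i)$, where $h$ is continuous and concave with $h(0)=h(1)=0$. It contains the Shannon and Tsallis entropies. Norm entropies, and Rényi entropies of order in $(0,1)$, belong to $\mathcal H_{\rm sym}$.

For a convex $\Omega$ on the simplex, usually $\Omega=-H$, set
$$\Omega^*(\theta)=\max_{p\in\triangle^d}\ \langle\theta,p\rangle-\Omega(p),\qquad L_\Omega(\theta;q)=\Omega^*(\theta)+\Omega(q)-\langle\theta,q\rangle .$$
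The maximizer $\widehat y_\Omega(\theta)$ is the regularized prediction function, and $L_\Omega$ is the F-Y loss. The loss is non-negative and vanishes exactly when $\theta\in\partial\Omega(q)$. It is unchanged if a constant is added to $\Omega$ or to all coordinates of $\theta$. If $y$ is a random vertex with mean $q$, then A.1 gives
$$\mathbb E\,L_{-H}(\theta;y)=L_{-H}(\theta;q)+H(q).\tag{1}$$
The case $\Omega=0$ is the perceptron loss $L_0(\theta;q)=\max_i\theta_i-\langle\theta,q\rangle$. Again by A.1,
$$L_0(\theta;e_k)\le L_{-H}(\theta;e_k).\tag{2}$$
The *margin* of $L_{-H}$ is the least lead of $\theta_k$ over the other scores that forces $L_{-H}(\theta;e_k)=0$. Under A.1–A.3, it equals $\sup_pH(p)/(1-\|p\|_\infty)$ (Blondel et al., 2019, Proposition 6).

A probability forecast is turned into scores by minimizing the loss that the forecast predicts.

> **Definition 1 (Response).** A map $\rho\colon\triangle^d\to\mathbb R^d$ is an *$\epsilon$-response* for $H$ if, for all $p\in\triangle^d$,
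> $$L_{-H}(\rho(p);p)\le\min_{\theta\in[0,1]^d}L_{-H}(\theta;p)+\epsilon .$$
> The *canonical response* is the exact minimizer over $[0,1]^d$ of smallest norm.

We work online. In round $t$, a forecaster sees an input $x_t$, outputs a possibly random $p_t\in\triangle^d$, and then sees a label $y_t\in\{e_1,\dots,e_d\}$. It is compared with a class $\mathcal F$ of models $f\colon\mathcal X\to[0,1]^d$. Scores in any interval of length $B$ reduce to this case after a shift, by dividing $f$, $H$ and $\epsilon$ by $B$.

> **Definition 2 (Competitive forecaster).** A forecaster is *$(\eta,\epsilon)$-competitive* for $(\mathcal H,\mathcal F)$ at horizon $T$ if there are $\epsilon$-responses $(\rho_H)_{H\in\mathcal H}$, independent of the data, such that every sequence $(x_t,y_t)_{t\le T}$ satisfies
> $$\mathbb E\sup_{H\in\mathcal H,\,f\in\mathcal F}\ \sum_{t=1}^T\Big[L_{-H}(\rho_H(p_t);y_t)-(1+\eta)L_{-H}(f(x_t);y_t)\Big]\le\epsilon T.\tag{3}$$
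> We write $T_{\mathcal H}(\eta,\epsilon)$ for the least such horizon when the scores are given, that is, when $\mathcal X=[0,1]^d$ and $\mathcal F$ contains only the identity.

With given scores and a known entropy there is nothing to learn, so $T_{\mathcal H}$ isolates the cost of not knowing $H$. We use the abbreviations $T_{\rm all}$, $T_{\rm sym}$ and $T_{\rm sep}$. For i.i.d. data, the rule used in a uniformly random round inherits (3) as a bound on expected test loss, for each $H$ and $f$.

**Base learners.** Our algorithms access $\mathcal F$ through an online linear learner. Given $x_t$, it outputs $v_t\in[0,1]^d$. It then receives a difference $g_t$ of two probability vectors. We assume that, for all such sequences,
$$\sum_{t=1}^T\langle v_t-f(x_t),g_t\rangle\le R_T\qquad\text{for all }f\in\mathcal F.$$

**Examples.** For given scores, $R_T=0$. By *linear models* we mean $f(x)=Wx+\frac12\mathbf 1$, where $\|x\|\le1$ and each row of $W$ has norm at most $\frac12$. Projected online gradient descent then gives $R_T\le\sqrt{dT}$ (Zinkevich, 2003). Under the constraint $\|W\|_F\le\frac12$, it gives $R_T\le\sqrt T$.

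**Properties.** We need three elementary facts, proved in §A.1.

> **Proposition 1 (Properties of responses).** Let $\rho$ be an $\epsilon$-response for $H\in\mathcal H_{\rm all}$, and let $p,q\in\triangle^d$.
>
> 1. **Linearization.** For every $\theta\in[0,1]^d$,
> $$L_{-H}(\rho(p);q)-L_{-H}(\theta;q)\le\langle\rho(p)-\theta,p-q\rangle+\epsilon .$$
> 2. **Jensen gap.** If $-H$ has a subgradient in $[0,1]^d$ at every point of $\triangle^d$, then
> $$L_{-H}(\rho(p);q)\ge2H\big(\tfrac{p+q}2\big)-H(p)-H(q)-\epsilon .$$
> 3. **Order preservation.** If $H$ is symmetric, its canonical response satisfies $\rho(Pp)=P\rho(p)$ and maps sorted vectors to sorted vectors.

## 3 An approximation scheme for all generalized entropies

In this section and the next, let $0<3\epsilon\le\eta\le1$ unless stated otherwise, and define
$$J=\log\frac\eta\epsilon\ge1,\qquad\Lambda=\frac J\eta\,\log\left(1+\sqrt{\eta\Big(1+\frac{\log d}J\Big)}\right).\tag{4}$$
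Since $\log(1+z)\le z$, we have $\Lambda\le\sqrt{J(J+\log d)/\eta}\le\log(d/\epsilon)/\sqrt\eta$.

> **Theorem 1 (Approximation scheme).** There is $N\le e^{C\Lambda}$ such that Algorithm 1, with the canonical responses $\rho_H$, satisfies on every sequence
> $$\mathbb E\sup_{H\in\mathcal H_{\rm sym},\,f\in\mathcal F}\sum_{t=1}^T\Big[L_{-H}(\rho_H(p_t);y_t)-L_{-H}(f(x_t);y_t)-\eta L_0(f(x_t);y_t)\Big]\le2\epsilon T+2R_T+C\sqrt{NT\log d}.$$
> A round takes one step of the base learner and $O(\epsilon^{-2}Nd\log d)$ arithmetic operations.
>
> Consequently, $T_{\rm sym}(\eta,\epsilon)\le e^{C\Lambda}$. For linear models, an $(\eta,\epsilon)$-competitive forecaster exists at every horizon $T\ge(d/\epsilon)^{C/\sqrt\eta}$.

The proof is in §A.4. The relative error multiplies only the **perceptron loss**, which is smaller than every F-Y loss by (2) and is zero on correctly classified examples. Against models that separate the data, the guarantee is therefore purely additive, even with $\eta=1$. The bound is also polynomial in the score range $B$. This matters because softmax needs a range of order $\log d$ to make confident predictions.

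**Tails and covers.** The *tail* of $q\in\triangle^d$ is the sequence $\tau_q(k)=\sum_{i>k}q_i$, for $k=0,\dots,d$. The tails of sorted distributions are exactly the non-negative convex sequences that start at $1$ and end at $0$. For sorted distributions $c$ and $q$, we say that $c$ *covers* $q$ if
$$\tau_q\le\tau_c\le(1+\eta)\tau_q+\epsilon .$$

Our forecasts will be permutations of a few sorted *prototypes*. By Proposition 1, the response of a symmetric entropy to all permutations of a prototype is described by one sorted vector. Sorted vectors in $[0,1]^d$ are the mixtures of the $d+1$ vectors $u_k=e_1+\dots+e_k$, where $u_0=0$. One small online learner per prototype can therefore keep track of all entropies.

**Pooling.** The difficulty is that the label distribution need not be ordered like the scores. We handle this by isotonic regression across classes. For any $q\in\triangle^d$, let $\bar q$ be the sorted distribution whose tail is the greatest convex minorant of $\tau_q$. The contact points of the two tails cut the labels into consecutive *blocks*, and $\bar q$ averages $q$ within each block. The pool-adjacent-violators algorithm computes it in $O(d)$ time (Barlow et al., 1972).

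> **Proposition 2 (Pooling inequality).** Let $q\in\triangle^d$ and let $c$ cover $\bar q$. Let $P$ be uniform among the permutations that preserve each block. For all sorted $a,v\in[0,1]^d$,
> $$\mathbb E\,\langle Pa-v,\ Pc-q\rangle\le\eta L_0(v;q)+\epsilon .$$

The proof is in §A.2. In this inequality, $a$ stands for a response and $v$ for the scores of the base learner.

**Number of prototypes.** For a sorted $q$, form the sequence equal to $(1+\eta/3)\tau_q(k)+\epsilon/3$ for $0<k<d$, to $1$ at $k=0$, and to $0$ at $k=d$. Let $\mathrm{flat}(q)$ be the sorted distribution whose tail is the greatest convex minorant of this sequence. The next result is proved in §A.3.

> **Proposition 3 (Few prototypes suffice).** The sorted distributions can be partitioned into $N\le e^{C\Lambda}$ cells such that $\mathrm{flat}(q)$ covers $q'$ whenever $q$ and $q'$ lie in the same cell.

This is where the relative error helps. An additive approximation of a tail has to distinguish about $1/\epsilon$ levels, whereas a cover distinguishes only about $J/\eta$.

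**The algorithm.** We combine these ingredients with the exponential weights algorithm, Hedge.

> **Algorithm 1.** Keep a list of prototypes, initially empty. Each prototype $c$ has its own instance of Hedge over the experts $u_0,\dots,u_d$. Let $a(c)$ be the current weighted average of these experts. In round $t$:
>
> 1. Get $v_t$ from the base learner. For this round, relabel the classes so that $v_t$ is sorted.
> 2. Start a new instance of Hedge over the $d$ labels. For $s=1,\dots,S=\lceil C\epsilon^{-2}\log d\rceil$:
>    - Let $q_s$ be its weight vector. Find a prototype $c_s$ that covers $\bar q_s$. If there is none, add $c_s=\mathrm{flat}(\bar q_s)$ to the list.
>    - Let $P_s$ be uniform among the permutations that preserve the blocks of $q_s$. Give label $i$ the gain $G_s(e_i)$, where
>    $$G_s(y)=\mathbb E\,\langle P_sa(c_s)-v_t,\ P_sc_s-y\rangle-\eta L_0(v_t;y).$$
> 3. Draw $s$ uniformly, draw $P_s$, and output $p_t=P_sc_s$.
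> 4. Observe $y_t$. Give each expert $u_k$ of the prototype $c_s$ the gain $\langle u_k,c_s-P_s^\top y_t\rangle$. Send $g_t=(p_t+\eta e_1)/(1+\eta)-y_t$ to the base learner.

The expectation in step 2 involves only block averages, so all $d$ gains take $O(d)$ time. The algorithm never evaluates an entropy.

## 4 Optimality of the scheme

The exponent $\Lambda$ cannot be improved, even when the model is correct and its scores are known.

> **Theorem 2 (Matching lower bound).** There is an absolute constant $\eta_0>0$ such that, if $0<3\epsilon\le\eta\le\eta_0$ and $d\ge(J/\eta)^2$, then
> $$e^{\Lambda/C}\le T_{\rm sym}(\eta,\epsilon)\le e^{C\Lambda}.$$
> More precisely, fix a forecaster, a family of $\epsilon$-responses and a horizon $T\le e^{\Lambda/C}$. There are an entropy $H\in\mathcal H_{\rm sym}$ with margin at most $1$ and an i.i.d. source with $y\sim\widehat y_{-H}(x)$ for which the sum in (3), for this single $H$, has expectation larger than $\epsilon T$.

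The proof, in §A.5, constructs many sorted distributions that a symmetric entropy can tell apart, and hides one independent sign in each.

**Consequences.** Fix $\eta\le\eta_0$ and let $d$ be large. Taking $\epsilon=1/d$ gives
$$T_{\rm sym}(\eta,1/d)=d^{\,\Theta(1/\sqrt\eta)},$$
so the exponent in Theorem 1 has the right order. Next, losses are non-negative, so $T_{\rm sym}(0,\epsilon)\ge T_{\rm sym}(3\epsilon,\epsilon)$. For large $d$, this gives
$$T_{\rm sym}(0,d^{-1/2})\ge\exp(d^{1/4}/C).$$
Thus **no bound polynomial in $d$ and $1/\epsilon$ holds without a relative error**.

**The role of symmetry.** Assumption A.3 is also indispensable, as we show in §A.6.

> **Proposition 4 (No scheme without symmetry).** For all large $d$, we have $T_{\rm all}(10^{-6},10^{-6})\ge e^{d/C}$.

These three conclusions extend to linear models, at accuracy $\epsilon/\sqrt d$ in place of $\epsilon$. Indeed, one can encode a score vector $\theta$ as $x=(2\theta-\mathbf 1)/\sqrt d$, take $W=I/2$, and divide the hard entropies by $\sqrt d$.

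## 5 Separable entropies and separation margins

For separable entropies, we can remove the relative error. The first step is to show that only losses with a bounded margin need to be considered. This includes the logistic loss, although it has no margin itself.

> **Proposition 5 (Reduction to a bounded margin).** Let $H\in\mathcal H_{\rm sep}$. There is a non-decreasing $\phi\colon[0,1]\to[-1,1]$ such that the function
> $$\widetilde\Omega(p)=-H(\mathbf 1/d)+\sum_{i=1}^d\int_{1/d}^{p_i}\phi(z)\,dz$$
> satisfies $(-H)^*\le\widetilde\Omega^*$ on $\mathbb R^d$, with equality on $[0,1]^d$.

The proof is in §A.7. The margin of $L_{\widetilde\Omega}$ is at most $\phi(1)-\phi(0)\le2$, which is the total mass of the measure $d\phi$. Learning the entropy thus amounts to learning where to place two units of mass.

**Learning the entropy.** Let $\gamma=T^{-1/2}$. Set $s_0=0$ and $s_k=\min\{1,(1+\gamma)^{k-1}\gamma/d\}$, up to the first index $K$ with $s_K=1$. For $k\ge1$, let $\psi_k$ be $0$ below $s_{k-1}$, $1$ above $s_k$, and linear in between. Let $\psi_0=0$. We apply scalar functions to vectors coordinate-wise.

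> **Algorithm 2.** Run Hedge over $\psi_0,\dots,\psi_K$, with weights $w_{t,k}$. In round $t$:
>
> 1. Set $\phi_t=2\sum_kw_{t,k}\psi_k$ and $\Omega_t(p)=\sum_i\int_0^{p_i}\phi_t(z)\,dz$.
> 2. Get $v_t$ from the base learner and output $p_t=\widehat y_{\Omega_t}(v_t)$.
> 3. Give expert $k$ the gain $\langle\psi_k(p_t),p_t-y_t\rangle$. Send $g_t=p_t-y_t$ to the base learner.

Up to a constant, $-\Omega_t$ is a separable entropy with margin at most $2$. Its prediction function can output **sparse** distributions, and it is computed by one-dimensional root finding (Blondel et al., 2019, Propositions 5 and 7). The vector $g_t$ is the gradient of the current F-Y loss.

> **Theorem 3 (Separable entropies).** Let $d\ge16$. Each $H\in\mathcal H_{\rm sep}$ has a $4T^{-1/2}$-response $\rho_H$ such that, on every sequence and for every $f\in\mathcal F$, Algorithm 2 satisfies
> $$\sum_{t=1}^T\Big[L_{-H}(\rho_H(p_t);y_t)-L_{-H}(f(x_t);y_t)\Big]\le R_T+C\sqrt{T\log(T\log d)}.$$
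> Moreover, for $0<\epsilon\le1/3200$,
> $$\frac{\log\log d}{C\epsilon^2}\le T_{\rm sep}(0,\epsilon)\le\frac{C\log(\epsilon^{-1}\log d)}{\epsilon^2}.$$

The proof is in §A.8.

**Example: an unknown prediction function.** Suppose that $y_t$ is drawn from $q_t=\widehat y_{-H}(f(x_t))$, where $f\in\mathcal F$ and $H\in\mathcal H_{\rm sep}$ are both unknown. Suppose also that $H$ is $\mu$-strongly concave with margin at most $1$. The margin formula, applied along an edge of the simplex, gives $h'(0)-h'(1)\le1$. Part 2 of Proposition 1 therefore applies, and the Jensen gap is at least $\frac\mu4\|p-q\|^2$. Combining this with (1) and Theorem 3,
$$\mathbb E\sum_{t=1}^T\|p_t-q_t\|^2\le\frac4\mu\Big(R_T+C\sqrt{T\log(T\log d)}\Big).$$
Algorithm 2 thus recovers the conditional probabilities without knowing the prediction function.

## 6 Related work

**Omniprediction** was introduced by Gopalan et al. (2022). Part 1 of Proposition 1 is the decomposition of Gopalan et al. (2023) into a calibration term and a multiaccuracy term. We control the two terms with parallel online learners, as do Okoroafor et al. (2025) and Hu et al. (2026). Step 2 of Algorithm 1 solves a game by playing Hedge against replies (Freund and Schapire, 1999). Noarov et al. (2025) use a similar inner loop for high-dimensional forecasts, and obtain omnipredictors for losses that decompose over coordinates.

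For F-Y losses and linear models, Hu et al. (2026) need about $\epsilon^{-(d+1)}$ examples. Rivkin et al. (2026) improve this to $\widetilde O_d(\epsilon^{-(d-1)})$ for $d\ge4$, and Bateni et al. (2026) obtain the same exponent for smooth entropies. These results have $\eta=0$ and do not assume symmetry. Theorem 1 makes two concessions to reach a polynomial bound, and §4 shows that both are needed.

**Lower bounds.** Forcing a predictor to memorize hidden information is the approach of Hu and Vadhan (2025) and Rivkin et al. (2026). Theorem 2 carries it out with symmetric entropies, and with a benchmark loss small enough for relative error to matter. The lower bound in Theorem 3 uses the binary search device of Ben-David et al. (2009).

**Unknown links.** For two classes, the Isotron (Kalai and Sastry, 2009) learns a link together with a linear model, and Hu et al. (2025) relate it to omniprediction. For more classes, Agarwal et al. (2014) restrict the link to a known dictionary, noting that general convex potentials have exponential complexity. The mixtures of ramps in Algorithm 2 are a multiclass counterpart of the threshold representation of binary proper losses (Schervish, 1989).

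**Majorization and shape constraints.** Goel and Meyerson (2006) use approximate majorization to optimize many symmetric objectives at once in offline problems. Andoni et al. (2017) build small nets of sorted vectors for symmetric norms. Our counting argument combines geometric partitions, in the spirit of Birgé (1987), with the covering bound of Bronshtein (1976).

## 7 Conclusion

We showed that one efficient forecaster can compete with all F-Y losses generated by symmetric entropies, up to any fixed relative error. We also determined, up to a constant in the exponent, how many examples this takes. The structural notions of the F-Y framework have distinct roles: symmetry makes an approximation scheme possible, and separability, through the separation margin, removes the relative error. Our results concern bounded scores, and we have not optimized constants. It remains open whether a deterministic forecaster can match the running time and guarantee of Theorem 1.

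# Appendix

## A Proofs

We rely on two standard results.

**Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Consider $K\ge2$ experts with gains in $[-3,3]$. Hedge with a decreasing learning rate keeps all weights positive. For every gain sequence and every $n$, its total weighted gain after $n$ steps is at least that of any fixed mixture of experts, minus $C\sqrt{n\log K}$.

**Covering convex functions** (Bronshtein, 1976). For $K\ge1$, the convex $K$-Lipschitz functions from $[0,1]$ to $[-K,K]$ can be partitioned into at most $e^{C\sqrt K}$ classes of diameter at most $1$ in the supremum norm.

### A.1 Proof of Proposition 1

Write $L=L_{-H}$.

**Linearization.** The definition of the loss gives
$$L(\theta';q)-L(\theta;q)=L(\theta';p)-L(\theta;p)+\langle\theta'-\theta,p-q\rangle .$$
Take $\theta'=\rho(p)$ and apply Definition 1.

**Jensen gap.** The hypothesis makes the minimum in Definition 1 zero, so $L(\rho(p);p)\le\epsilon$. For every $\theta$,
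$$L(\theta;p)+L(\theta;q)=2L\big(\theta;\tfrac{p+q}2\big)+2H\big(\tfrac{p+q}2\big)-H(p)-H(q).$$
Take $\theta=\rho(p)$ and use $L\ge0$.

**Order preservation.** The minimizers form a non-empty compact convex set, so the one of smallest norm is unique. Since $L(P\theta;Pp)=L(\theta;p)$, we get $\rho(Pp)=P\rho(p)$. In particular, $p_i=p_j$ implies $\rho(p)_i=\rho(p)_j$. If $p_i>p_j$ and $\rho(p)_i<\rho(p)_j$, swapping these two scores preserves $(-H)^*$ and increases the inner product with $p$. This contradicts optimality. ∎

### A.2 Proof of Proposition 2

Summation by parts gives, for $b\in\mathbb R^d$ and $p\in\triangle^d$,
$$\langle b,p\rangle=b_1-\sum_{k=1}^{d-1}(b_k-b_{k+1})\tau_p(k).\tag{5}$$
The matrix $D=\mathbb EP$ averages within blocks. It is symmetric and idempotent, and $Dq=\bar q$. The vector $w=Dv$ is sorted and lies in $[0,1]^d$. It satisfies $w_1\le v_1$ and $\langle w,\bar q\rangle=\langle v,\bar q\rangle$. Expanding,
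$$\mathbb E\langle Pa-v,Pc-q\rangle=\langle a,c-\bar q\rangle+\langle v,q-\bar q\rangle+\langle w,\bar q-c\rangle .$$
The first two terms are non-positive by (5), since $\tau_c\ge\tau_{\bar q}$ and $\tau_q\ge\tau_{\bar q}$. For the third, use $\tau_c-\tau_{\bar q}\le\eta\tau_{\bar q}+\epsilon$ and (5):
$$\langle w,\bar q-c\rangle\le\eta\big(w_1-\langle w,\bar q\rangle\big)+\epsilon\le\eta\big(v_1-\langle v,\bar q\rangle\big)+\epsilon\le\eta L_0(v;q)+\epsilon .$$
The last step uses $\langle v,q-\bar q\rangle\le0$ again. ∎

### A.3 Proof of Proposition 3

Let $\lambda=\epsilon/\eta=e^{-J}$. For a sorted $q$, extend $\tau_q$ to $[0,d]$ by linear interpolation, and by zero beyond $d$. The function $\Phi_q=\lambda+\tau_q$ is convex and non-increasing on $[0,\infty)$, with values in $[\lambda,1+\lambda]$. A distribution $c$ covers $q$ exactly when $\Phi_q\le\Phi_c\le(1+\eta)\Phi_q$ at $0,\dots,d$.

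Call $q$ and $q'$ *close* if $\Phi_q$ and $\Phi_{q'}$ are within a factor $1+\eta/3$ of each other at these integers. In that case, $\tau_{q'}$ is a convex minorant of the sequence defining $c=\mathrm{flat}(q)$. Hence
$$\Phi_{q'}\le\Phi_c\le(1+\eta/3)\Phi_q\le(1+\eta/3)^2\Phi_{q'}\le(1+\eta)\Phi_{q'},$$
and $c$ covers $q'$. It remains to give each $\Phi=\Phi_q$ one of $e^{C\Lambda}$ descriptions, so that distributions with the same description are close.

**Choosing intervals.** Let $z_0=0$, $\ell_0=\frac12$ and $z_{i+1}=z_i+\ell_i$. Then $\Phi(z_1)\ge\Phi(z_0)/2$. For $i\ge1$, let $\ell_i$ be the largest of $2\ell_{i-1}$, $\ell_{i-1}$ and $\ell_{i-1}/2$ for which $\Phi(z_i+\ell_i)\ge\Phi(z_i)/2$. The last choice is always allowed. Indeed, by convexity and induction, the slope of $\Phi$ to the right of $z_i$ has absolute value at most
$$\frac{\Phi(z_{i-1})-\Phi(z_i)}{\ell_{i-1}}\le\frac{\Phi(z_i)}{\ell_{i-1}}.\tag{6}$$

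If $\ell_i\ne2\ell_{i-1}$, then the length $2\ell_i$ was rejected, and convexity gives $\Phi(z_{i+1})\le\frac34\Phi(z_i)$. Since $\log(\Phi(0)/\lambda)\le2J$, this happens at most $7J$ times. Thus $\ell_i\ge2^{i-1-14J}$, and $z_n\ge d$ for $n=\lceil\log_2d+14J\rceil+2$.

**Recording levels.** Let $\delta=\eta/7$ and $K=\lceil2J/\delta\rceil$. Record the integers
$$b_i=\Big\lfloor\frac1\delta\log\frac{\Phi(0)}{\Phi(z_i)}\Big\rfloor,\qquad0=b_0\le b_1\le\dots\le b_n\le K .$$
There are at most $\binom{K+n}n$ possibilities. Call a step $i\in\{1,\dots,n-1\}$ *active* if $b_{i+1}>b_i$. There are at most $A=\min\{K,n\}$ active steps.

Since $\delta\le\log\frac43$, every inactive step has $\ell_i=2\ell_{i-1}$. Recording $\ell_i/\ell_{i-1}$ at the active steps therefore determines all the $z_i$, at the cost of a factor $3^A$.

**Recording shapes.** Let $B_i=(1+\lambda)e^{-\delta b_i}$, so that $e^{-\delta}B_i<\Phi(z_i)\le B_i$. At an inactive step, $\Phi$ stays in $(e^{-\delta}B_i,B_i]$ on $[z_i,z_{i+1}]$. As $e^\delta\le1+\eta/3$, nothing more needs to be recorded.

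At an active step, consider the convex function
$$F_i(s)=\frac{\Phi(z_i+s\ell_i)-B_i}{\delta B_i},\qquad s\in[0,1].$$
We have $|F_i(0)|\le1$. Since $z-1\le2\log z$ on $[1,2]$,
$$\Phi(z_{i-1})-\Phi(z_i)\le2B_i\delta(b_i-b_{i-1}+1).$$
Together with (6) and $\ell_i\le2\ell_{i-1}$, this shows that $F_i$ is $K_i$-Lipschitz and bounded by $K_i$, where $K_i=5(b_i-b_{i-1}+1)$. Record its class in Bronshtein's partition.

Two functions $\Phi$ with the same records differ on this interval by at most $\delta B_i$. Both are at least $e^{-\delta}B_i/2$ there, and $2\delta e^\delta\le\eta/3$. They are therefore within a factor $1+\eta/3$. The intervals with $i\ge1$ contain $1,\dots,d$, and $\Phi(0)$ is fixed, so equal descriptions imply closeness.

**Counting.** The $K_i$ of the active steps sum to at most $10K$. By the Cauchy-Schwarz inequality,
$$\log N\le\log\binom{K+n}n+A\log3+C\sqrt{KA}.$$
This is $O(\sqrt{Kn})$ if $n\le K$, and $O(K\log(2n/K))$ if $n\ge K$. In both cases it is $O\big(K\log(1+\sqrt{n/K})\big)$. Since $K=\Theta(J/\eta)$ and $n=\Theta(J+\log d)$, we conclude that $\log N=O(\Lambda)$. ∎

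### A.4 Proof of Theorem 1

By Proposition 3, each cell triggers at most one insertion into the list. There are thus at most $N$ prototypes, which also gives the running time.

**One round.** The function $G_s$ is affine on $\triangle^d$, with values in $[-3,3]$. Proposition 2 gives $G_s(q_s)\le\epsilon$. By the Hedge bound and the choice of $S$,
$$\frac1S\sum_{s=1}^SG_s(e_i)\le2\epsilon\qquad\text{for every label }i.$$
Return to the original labeling. Write $p_t=P_tc_t$, where $c_t$ is the prototype drawn in round $t$. Let $a_t$ be the value of $a(c_t)$ before its update. Conditionally on the past, the variable
$$Z_t=\langle P_ta_t-v_t,p_t-y_t\rangle-\eta L_0(v_t;y_t)$$
has mean $\frac1S\sum_sG_s(y_t)\le2\epsilon$. It depends on neither $H$ nor $f$.

**The prototype learners.** By Proposition 1, $\rho_H(p_t)=P_t\rho_H(c_t)$, and each $\rho_H(c)$ is a mixture of $u_0,\dots,u_d$. Apply the Hedge bound to each prototype, over the rounds in which it was drawn, and sum using the Cauchy-Schwarz inequality. Simultaneously for all $H\in\mathcal H_{\rm sym}$,
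$$\sum_t\langle\rho_H(p_t)-P_ta_t,p_t-y_t\rangle\le C\sqrt{NT\log d}.\tag{7}$$

**The base learner.** We have $(1+\eta)g_t=(p_t-y_t)+\eta(e_{k_t}-y_t)$, where $k_t$ indexes a largest coordinate of $v_t$. Hence, for every $\theta$,
$$(1+\eta)\langle\theta,g_t\rangle\le\langle\theta,p_t-y_t\rangle+\eta L_0(\theta;y_t),$$
with equality for $\theta=v_t$. Simultaneously for all $f\in\mathcal F$, it follows that
$$\sum_t\Big[\langle v_t-f(x_t),p_t-y_t\rangle+\eta L_0(v_t;y_t)-\eta L_0(f(x_t);y_t)\Big]\le2R_T.\tag{8}$$

**Conclusion.** Add (7), (8) and the definition of $\sum_tZ_t$, and apply part 1 of Proposition 1 to the exact response $\rho_H$. The supremum in the theorem is at most $\sum_tZ_t+2R_T+C\sqrt{NT\log d}$. Taking expectations proves the main bound.

For the consequences, run the algorithm with $\epsilon/4$ in place of $\epsilon$, which multiplies $\Lambda$ by at most $3$. By (2), it is $(\eta,\epsilon)$-competitive once $T\ge C\epsilon^{-2}N\log d$ and $R_T\le\epsilon T/8$.

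The factor $C\epsilon^{-2}\log d$ is absorbed into $e^{C\Lambda}$. Indeed, $\Lambda\ge J\log2/\sqrt\eta\ge\log(1/\epsilon)/C$, and Bernoulli's inequality gives $e^\Lambda\ge1+\sqrt{\log d}$. For linear models, the condition on $R_T$ holds when $T\ge64d/\epsilon^2$. ∎

### A.5 Proof of Theorem 2

The upper bound is part of Theorem 1. Set $\lambda=\epsilon/\eta=e^{-J}$ and $\beta=7000\eta$, and take $\eta_0$ small enough that $\beta\le1$. We first construct many distributions, each with its own best cost vector.

> **Lemma 1.** Under the assumptions of Theorem 2, there are $M\ge2e^{\Lambda/C}$ sorted distributions $c^j\in\triangle^{d-2}$ and non-decreasing vectors $w^j\in[0,1]^{d-2}$ such that
> $$\langle w^j,c^j\rangle=\lambda,\qquad\langle w^l,c^j\rangle\ge(1+\beta)\lambda\quad\text{for }l\ne j.\tag{9}$$

**Proof of the lemma.** Let $K=J/(384\beta)$ and $S=(J+\frac14\log d)/16$. Recall that $\sqrt d\ge J/\eta\ge1/\eta_0$. For small enough $\eta_0$, we therefore have $K\ge J$ and $8\le K,S\le\sqrt d/64$. Choose
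$$(m,r,s)=\begin{cases}\big(\lfloor2S/K\rfloor,\ \lfloor K\rfloor,\ 1\big)&\text{if }S\ge K,\\[2pt]\big(2,\ \lfloor\sqrt{SK}\rfloor,\ \sqrt{S/K}\big)&\text{if }S<K,\end{cases}\qquad n=4mr .$$
In both cases,
$$m\ge2,\qquad8\le r\le Ks,\qquad ns\le8S,\qquad n\le\sqrt d/8,\qquad d^{-1/4}\le s\le1 .$$

*A reference distribution.* Form $n$ consecutive groups of labels. Group $i$ has $n_i=\lceil d^{(1+i/n)/4}\rceil$ labels, which share the mass $\mu_i=\lambda^{(i-1)/n}-\lambda^{i/n}$ equally. Note that $\mu_i\ge\lambda^{i/n}J/n$. The probabilities $\pi_i=\mu_i/n_i$ satisfy
$$\frac{\pi_i}{\pi_{i+1}}\ge\frac{e^{16S/n}}{1+d^{-1/4}}\ge\frac{e^{2s}}{1+s}\ge1+s .\tag{10}$$
Spread the remaining mass $\lambda$ equally over $n\cdot n_n$ further labels. Each receives at most $\pi_n$, since $\mu_n\ge\lambda/n$. We have used at most $2n\cdot n_n\le d/2$ labels, and we give the others mass zero. The result is a sorted distribution in $\triangle^{d-2}$. Its tail $\tau$ satisfies $\tau(k_i)=\lambda^{i/n}$ at $k_i=n_1+\dots+n_i$.

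We also need the bound
$$X_i:=\frac{n_{i-m+1}+\dots+n_i}{n_{i+1}}\le2\qquad(m\le i<n).\tag{11}$$
For $m=2$, it holds because the sizes are non-decreasing. If $m>2$, then $S\ge K\ge J$, so $\frac14\log d\ge15S\ge15n/8$. Consecutive sizes then have ratio at least $e^{15/8}/2>2$, and (11) follows.

*A code.* Greedily choose words in $\{0,\dots,m-1\}^r$ at pairwise Hamming distance at least $r/8$. Each choice excludes at most $(8em)^{r/8}\le m^{3r/4}$ words, so we obtain $M\ge m^{r/4}\ge4$ words. In both cases,
$$\log M\ge K\log\big(1+\sqrt{S/K}\big)/C\ge\Lambda/C .$$
Since $M/2\ge\sqrt M$, the number $M$ is as large as claimed.

Extend each word $\zeta$ to $\xi=(\zeta,(m-1)\mathbf 1-\zeta)$, indexed by $h=0,\dots,2r-1$. For any two distinct extended words $\xi$ and $\xi'$, at least $r/8$ positions satisfy $\xi'_h<\xi_h$.

*The distributions and costs.* Give $\xi$ the indices $i_h=2mh+m+\xi_h$. Let the tail of $c^\xi$ interpolate $\tau$ linearly between the knots $0,k_{i_0},\dots,k_{i_{2r-1}},k_n$, and equal $\tau$ afterwards. This tail is convex, is at least $\tau$, and equals $\tau$ at the knots. Define
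$$w^\xi_k=\frac\lambda{2r}\sum_{h=0}^{2r-1}\frac{\mathbb 1[k>k_{i_h}]}{\tau(k_{i_h})}.$$
This vector is non-decreasing, with entries in $[0,1]$ because $\tau(k_{i_h})\ge\lambda$. If $\xi'$ has indices $i'_h$, then
$$\langle w^{\xi'},c^\xi\rangle=\frac\lambda{2r}\sum_h\frac{\tau_{c^\xi}(k_{i'_h})}{\tau(k_{i'_h})}.\tag{12}$$
Every ratio is at least $1$, and all are equal to $1$ when $\xi'=\xi$.

Suppose that $\xi'_h<\xi_h$, and put $i=i'_h$. The word $\xi$ has no index strictly between $i-m$ and $i+1$. Its tail is therefore linear on $[k_{i-m},k_{i+1}]$, and lies above the chord of $\tau$ on this interval. Evaluating that chord at $k_i$, and using (10), (11) and $\mu_g\ge\mu_i$ for $g\le i$,
$$\tau_{c^\xi}(k_i)-\tau(k_i)\ge\frac1{1+X_i}\sum_{g=i-m+1}^i\mu_g\Big(1-\frac{\pi_{i+1}}{\pi_g}\Big)\ge\frac{ms}6\,\mu_i\ge\frac{Js}{24r}\,\tau(k_i)\ge16\beta\,\tau(k_i).$$
For $\xi'\ne\xi$, this applies to at least one sixteenth of the terms in (12), which proves (9). ∎

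**Hiding the signs.** Let $\kappa=\beta\lambda/4=1750\epsilon$, so that $\kappa\le\frac14$. In $\mathbb R^d$, define
$$u=\frac{e_1-e_2}{12},\qquad q^j=\Big(\frac12,\frac13,\frac{c^j}6\Big),\qquad a^j=\Big(\frac\kappa3,\frac\kappa6,-\frac{w^j}2\Big).$$
The vectors $q^j\pm u$ are sorted distributions, the vectors $a^j\pm\kappa u$ are sorted, and $\|u\|^2=1/72$. For $\sigma\in\{\pm1\}^M$, set
$$A_l(p)=\langle a^l,p\rangle-\sigma_l\kappa\langle u,p-q^l\rangle,\qquad\Omega_\sigma(p)=\frac\kappa2\|p\|^2+\max_{l,P}A_l(Pp),\qquad H_\sigma=\Omega_\sigma(e_1)-\Omega_\sigma .$$
Then $H_\sigma$ satisfies A.1–A.3.

At every $p\in\triangle^d$, the function $\Omega_\sigma$ has a subgradient of the form $\kappa p+P^\top(a^l-\sigma_l\kappa u)+\frac12\mathbf 1$, which lies in $[0,1]^d$. Applying this at the vertices gives $H_\sigma(p)\le1-\|p\|_\infty$, so the margin is at most $1$.

When $p$ is sorted, the rearrangement inequality shows that $P=I$ attains the maximum over $P$. At $q=q^j+\sigma_ju$, we have
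$$A_l(q)=\kappa\Big(\frac{q_1}3+\frac{q_2}6\Big)-\frac{\langle w^l,c^j\rangle}{12}-\frac{\sigma_l\sigma_j\kappa}{72}.$$
By (9), and since $\beta\lambda/12>\kappa/36$, the index $l=j$ attains the maximum. The corresponding subgradient is
$$\theta^j=\kappa q^j+a^j+\tfrac12\mathbf 1\in[0,1]^d .$$
Thus $\widehat y_{-H_\sigma}(\theta^j)=q^j+\sigma_ju$, although $\theta^j$ does not depend on $\sigma$. Finally, $\Omega_\sigma(e_1)\le\kappa(\frac12+\frac13+\frac5{72})\le\kappa$ and $\Omega_\sigma(q)\ge A_j(q)\ge-\lambda/12$. Hence $H_\sigma(q)\le\lambda$.

**The source.** Draw $\sigma$ uniformly. In each round, independently draw $j_t$ uniformly from $\{1,\dots,M\}$ and present $x_t=\theta^{j_t}$. Draw $y_t$ from $q_t=q^{j_t}+\sigma_{j_t}u$. By (1) and part 2 of Proposition 1, the $t$-th term of (3) for $H_\sigma$ has expectation
$$\mathbb E\big[L_{-H_\sigma}(\rho_{H_\sigma}(p_t);q_t)-\eta H_\sigma(q_t)\big]\ge\frac\kappa4\,\mathbb E\|p_t-q_t\|^2-\epsilon-\eta\lambda .\tag{13}$$

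If $T\le M/2$, then $j_t$ is new with probability at least $\frac12$. On this event, $\sigma_{j_t}$ is uniform conditionally on $j_t$ and $p_t$, so the conditional mean of $\|p_t-q_t\|^2$ is at least $\|u\|^2$. The right side of (13) is therefore at least $\kappa/576-2\epsilon>\epsilon$.

Summing over $t$ and fixing a suitable $\sigma$ proves the second statement of the theorem. Fixing also a suitable data sequence shows that (3) fails. ∎

### A.6 Proof of Proposition 4

Arrange $2r$ of $d-2$ labels in $r=\lfloor(d-2)/2\rfloor$ pairs. As in Lemma 1, take $M\ge2^{r/4}$ binary words of length $r$ at pairwise distance at least $r/8$. Word $j$ selects one label from each pair, giving a set $S_j$. Let $c^j$ be uniform on $S_j$, and let $w^j$ equal $\frac12$ on $S_j$ and $1$ elsewhere. Then (9) holds with $\lambda=\frac12$ and $\beta=\frac18$.

Define $u$, $q^j$, $a^j$, $\theta^j$ and $A_l$ as in §A.5, with $\kappa=\beta\lambda/4=1/64$. Replace the regularizer by
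$$\Omega_\sigma(p)=\frac\kappa2\|p\|^2+\max\Big\{\max_lA_l(p),\ \frac34\|p\|_\infty-\frac58\Big\}.$$
At each vertex we have $A_l\le\kappa/2$, so the maximum equals $\frac18$. Hence $H_\sigma=\Omega_\sigma(e_1)-\Omega_\sigma$ belongs to $\mathcal H_{\rm all}$. There is still a subgradient in $[0,1]^d$ at every point, so $H_\sigma\le1$.

At $q=q^j+\sigma_ju$, the second entry of the maximum is at most $-\frac3{16}$, which is less than $A_j(q)$. Thus $\theta^j$ remains a subgradient at $q$. For $T\le M/2$, the argument following (13) now gives a per-round expectation of at least $\kappa/576-\epsilon-\eta$. This exceeds $\epsilon$ when $\eta=\epsilon=10^{-6}$. ∎

### A.7 Proof of Proposition 5

Let $g$ be $-h$ minus its right tangent line at $1/d$. On the simplex,
$$-H(p)=-H(\mathbf 1/d)+\sum_ig(p_i).$$
Let $\phi$ be the right derivative of $g$ clipped to $[-1,1]$, with $\phi(1)=\phi(1^-)$. It is non-positive to the left of $1/d$ and non-negative to the right. The function $\tilde g(z)=\int_{1/d}^z\phi$ satisfies $\tilde g\le g$. Therefore $\widetilde\Omega\le-H$ and $(-H)^*\le\widetilde\Omega^*$.

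Fix $\theta\in[0,1]^d$. Among the maximizers of $\langle\theta,p\rangle-\widetilde\Omega(p)$, let $p$ have the smallest norm. Suppose that $\tilde g(p_i)<g(p_i)$ for some $i$.

- If $p_i>1/d$, then $\phi=1$ just to the left of $p_i$. Some $j$ has $p_j<1/d$. Moving a small mass $\delta$ from $i$ to $j$ changes the objective by at least $\delta(\theta_j-\theta_i+1)\ge0$.
- If $p_i<1/d$, then $\phi=-1$ just to the right of $p_i$. Some $j$ has $p_j>1/d$. Moving a small mass $\delta$ from $j$ to $i$ changes the objective by at least $\delta(\theta_i-\theta_j+1)\ge0$.

Either move decreases the norm, a contradiction. Hence $\widetilde\Omega(p)=-H(p)$, which gives $\widetilde\Omega^*(\theta)\le(-H)^*(\theta)$. ∎

### A.8 Proof of Theorem 3

**The responses.** Fix $H\in\mathcal H_{\rm sep}$, and take $\phi$, $\tilde g$ and $\widetilde\Omega$ from §A.7. Let $\hat\phi$ interpolate $\phi$ linearly at $s_0,\dots,s_K$, and define $\rho_H(p)=\hat\phi(p)$.

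Let $z\in[s_{k-1},s_k]$. The function $z'\mapsto\hat\phi(z)z'-\tilde g(z')$ is $2$-Lipschitz, non-decreasing on $[0,s_{k-1}]$ and non-increasing on $[s_k,1]$. Its maximum thus exceeds its value at $z$ by at most $2(s_k-s_{k-1})\le2\gamma(z+1/d)$. Summing over $z=p_1,\dots,p_d$ gives
$$\widetilde\Omega^*(\rho_H(p))-\langle\rho_H(p),p\rangle\le-\widetilde\Omega(p)+4\gamma\le\widetilde\Omega^*(\theta)-\langle\theta,p\rangle+4\gamma$$
for every $\theta$. For $\theta\in[0,1]^d$, Proposition 5 lets us replace $\widetilde\Omega^*$ by $(-H)^*$ at both ends. So $\rho_H$ is a $4\gamma$-response.

**The upper bound.** The function $\hat\phi-\phi(0)$ is twice a mixture of $\psi_0,\dots,\psi_K$. Constant vectors are orthogonal to $p_t-y_t$, and the gains lie in $[-1,1]$. The Hedge bound gives
$$\sum_t\langle\rho_H(p_t)-\phi_t(p_t),p_t-y_t\rangle\le C\sqrt{T\log(K+1)}.$$
The first-order optimality condition for $p_t=\widehat y_{\Omega_t}(v_t)$ gives $\langle\phi_t(p_t)-v_t,p_t-y_t\rangle\le0$. The base learner gives $\sum_t\langle v_t-f(x_t),p_t-y_t\rangle\le R_T$.

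Adding these inequalities and applying part 1 of Proposition 1 bounds the regret by
$$4\gamma T+R_T+C\sqrt{T\log(K+1)}.$$
Since $K=O(\gamma^{-1}\log(d/\gamma))$, this is the stated bound. With $R_T=0$, it implies the upper bound on $T_{\rm sep}$.

**Entropies for the lower bound.** Let $\delta=400\epsilon\le\frac18$, and let $n\ge1$ be the largest integer with $4^{2^n}\le d$. Let $\chi$ be $0$ below $\frac12-2\delta$, equal to $\frac12$ above $\frac12+2\delta$, and linear in between. For $j\in\{1,\dots,2^n\}$, set
$$\Psi_j(p)=\sum_k\int_0^{p_k}\Big(\chi(z)+\tfrac14\mathbb 1[z>4^{-j}]\Big)dz,\qquad\Omega_j=\Psi_j+\frac\epsilon2\|\cdot\|^2,\qquad H_j=\Omega_j(e_1)-\Omega_j .$$
Then $H_j\in\mathcal H_{\rm sep}$, and $\Omega_j$ has a subgradient in $[0,1]^d$ everywhere.

For $1\le i<2^n$, let $\theta^i$ equal $\frac58$ on the first label, $\frac14$ on the next $4^i$ labels, and $0$ elsewhere. Set $\sigma=1$ if $i<j$, and $\sigma=-1$ otherwise. Let $q$ put mass $\frac12+\sigma\delta$ on the first label and spread the rest equally over the next $4^i$ labels. Each of the latter has probability in $(4^{-i-1},4^{-i})$.

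On the three groups of labels, the gradient of $\Psi_j$ at $q$ takes the values $(\frac58,\frac14,0)$ if $\sigma=1$, and $(\frac38,0,0)$ if $\sigma=-1$. In both cases, $\theta^i$ minus this gradient is constant on the support of $q$ and no larger elsewhere. Hence $L_{\Psi_j}(\theta^i;q)=0$. Since $0\le\Omega_j-\Psi_j\le\epsilon/2$, it follows that $L_{-H_j}(\theta^i;q)\le\epsilon/2$.

Call a forecast $p$ *wrong* if $\sigma(p_1-\frac12)\le0$. Let $G$ be a primitive of $\chi$. The Jensen gap of $H_j$ between $p$ and $q$ is at least
$$G(p_1)+G(q_1)-2G\Big(\frac{p_1+q_1}2\Big).$$
This expression does not decrease as $p_1$ moves away from $q_1$, and it equals $\delta/32$ at $p_1=\frac12$. A wrong forecast therefore has a gap of at least $\delta/32$.

**The sequence.** Draw $j$ uniformly, and locate it by binary search using $n$ balanced questions of the form "is $i<j$?". The answers $\sigma$ are independent uniform signs. For each question, run a phase of $\lceil1/(22\delta^2)\rceil$ rounds, with input $\theta^i$ and independent labels drawn from the corresponding $q$.

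The two possible label distributions in a phase have Kullback-Leibler divergence
$$2\delta\log\frac{1+2\delta}{1-2\delta}\le11\delta^2 .$$
The labels already seen in the phase thus have divergence at most $\frac12$, and earlier phases are independent of the current sign. By Pinsker's inequality, each forecast is wrong with probability at least $\frac14$.

By (1) and part 2 of Proposition 1, the expected regret for $H_j$ in each round is at least
$$\frac\delta{128}-\epsilon-\frac\epsilon2>\epsilon .$$
So (3) fails with $\eta=0$ at every horizon $T\le n/(22\delta^2)$. Since $n\ge\log\log d/C$, the lower bound follows. ∎
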